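# STFT Phase Retrieval along a Power Curve: an Arithmetic Dichotomy for Super-exponentially Decaying Windows

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider windows that decay with exponent $m>1$ in frequency and with the conjugate exponent in time. We ask whether a signal in $L^2(\mathbb R)$ is determined by its spectrogram on the one-parameter set $(\pm\tau_1n^{(m-1)/m},\pm\tau_2n^{1/m})$, $n\in\mathbb N$. We prove that this holds for every such window and all small $\tau_1,\tau_2$ if and only if $m$ is irrational. For rational $m\ne2$ we construct a nonzero window and a nonzero signal whose short-time Fourier transform vanishes on the whole curve through these points.

## 1 Introduction

Many instruments in optics and acoustics record the local energy of a signal and discard its phase. The usual model for such data is the modulus of the short-time Fourier transform (STFT)
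$$V_gf(x,\omega)=\int_{\mathbb R}f(t)\overline{g(t-x)}e^{-2\pi i\omega t}\,dt .$$
A set $\Lambda\subset\mathbb R^2$ *does phase retrieval* for the window $g$ if, for $f,h\in L^2(\mathbb R)$, the equality $|V_gf|=|V_gh|$ on $\Lambda$ forces $f=e^{i\alpha}h$ for some real $\alpha$.

No lattice has this property [9]. Grohs and Liehr [10] showed that fine square-root lattices have it for all windows with Gaussian decay in time and frequency. Thinner sets are known for special windows: sets of finite density for the Gaussian [11], and uniformly discrete sets for a polynomial times a Gaussian [4]. For the standard Gaussian, two lines suffice if their angle is an irrational multiple of $\pi$ (Jaming [14]). Chen, Lu and Sun [3] discretized these lines and classified the power lattices for that window. The results of [3, 4, 11] use the holomorphic or polyanalytic structure of the Bargmann transform, which general windows lack.

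Guan and Okoudjou [12] proposed replacing the Gaussian exponent by any $m>1$. Throughout, $q=m$ and $p=m/(m-1)$. Let $\mathcal W_m$ be the space of functions satisfying
$$|\hat g(\xi)|\le Ce^{-a|\xi|^q},\qquad |g(t)|\le Ce^{-b|t|^p}\tag{1}$$
for some $a,b,C>0$. The sampling set displayed in [12, Theorem 1] is
$$\Lambda=\{(\pm\tau_1n^{1/p},\pm\tau_2n^{1/q}):n=1,2,\dots\}.$$
The argument in [12] freezes one coordinate and varies the other, so it concerns the grid in which the two coordinates have independent indices. With a single index, $\Lambda$ is much smaller than that grid. It lies on the curve
$$\Gamma_\vartheta=\{(x,\omega):|\omega|^q=\vartheta|x|^p\},\qquad \vartheta=\tau_2^q/\tau_1^p .$$
Is this diagonal of the grid already enough? The answer depends on the arithmetic of $m$.

**Theorem 1.** *Let $m>1$.*

*(a) Suppose that $m$ is irrational, that $g\neq0$ satisfies (1), and that $\tau_1,\tau_2>0$ satisfy*
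$$\frac{(4\pi\tau_1)^p}{p(aq)^{p-1}}+\frac{(4\pi\tau_2)^q}{q(bp)^{q-1}}<\pi .\tag{2}$$
*Then the part of $\Lambda$ in the first quadrant does phase retrieval for $g$.*

*(b) Suppose that $m$ is rational, and let $\vartheta>0$. Then the whole curve $\Gamma_\vartheta$ fails to do phase retrieval for some nonzero $g\in\mathcal W_m$. If $m\ne2$, there are even nonzero $f,g\in\mathcal W_m$ with $V_gf=0$ on $\Gamma_\vartheta$.*

*Consequently, $m$ is irrational if and only if, for every nonzero $g\in\mathcal W_m$, the set $\Lambda$ does phase retrieval for all sufficiently small $\tau_1,\tau_2$.*

A condition such as (2), which ties the spacing to the window, cannot be omitted.

**Theorem 2.** *Let $m>1$, $m\ne2$, and $\tau_1,\tau_2>0$. There are nonzero $f,g\in\mathcal W_m$ with $V_gf=0$ on $\Lambda$.*

The region $|x|^p+|\omega|^q\le T$ has area comparable to $T$. It contains about $T^2$ points of the grid and $O(T)$ points of $\Lambda$. A disc of radius $r$ about the origin contains $O(r^{\min(p,q)})$ points of $\Lambda$. Thus the sets in part (a) have density zero, although they are not uniformly discrete.

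Most of the work lies in part (b). For $m=3/2$, the value illustrated in [12], it gives a nonzero STFT that vanishes on both parabolas $\omega=\pm x^2$. Restrictions on zero sets of this kind are studied in [1]. In [5], small open sets are realized as zero sets of ambiguity functions, using sparse sums of bumps with an irrational offset. Our windows are also sparse sums with an irrational offset. However, functions in $\mathcal W_m$ are entire, so the pieces cannot have disjoint supports, and their interactions must be cancelled along an unbounded curve.

**Remark 1.** Only the first bound in (1) is assumed in [12], but this bound alone does not give uniqueness, even on the grid. If $\hat g$ is bounded and supported in $[-\tau_2/8,\tau_2/8]$, and $\hat f$ is supported in $[3\tau_2/8,5\tau_2/8]$, then $V_gf$ vanishes at every grid point.

Section 2 collects growth estimates and interpolation lemmas. In Section 3, Proposition 1 gives the uniqueness statement, Proposition 2 gives a general construction of windows, and Propositions 3 and 4 verify its hypotheses. The two theorems are deduced at the end.

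## 2 Preliminary

We write
$$\mathbf e(t)=e^{2\pi it},\qquad \hat u(\xi)=\int u(t)\mathbf e(-\xi t)\,dt,\qquad \varrho(z,w)=|z|^p+|w|^q,\qquad \beta=p-1=p/q .$$
Note that $\beta(q-1)=1$. The letters $C,c,\eta$ denote positive constants that may change from line to line.

### 2.1 Paley–Wiener Type Estimates

**Theorem A** ([6, Chapter IV, §§7–8]). *For each $\rho>1$ there is a nonzero entire function with $|\varphi(z)|\le C\exp(-c|\Re z|^\rho+C|\Im z|^\rho)$.*

After a translation we have $\varphi(0)\ne0$. Passing to $\varphi(z)\varphi(-z)\overline{\varphi(\bar z)\varphi(-\bar z)}$, we may also assume that $\varphi$ is even and nonnegative on $\mathbb R$.

**Lemma 1.** *If $u$ is entire and $|u(z)|\le M\exp(-c|\Re z|^p+C|\Im z|^p)$, then $\hat u$ is entire and*
$$|\hat u(w)|\le C'M\exp(-c'|\Re w|^q+C'|\Im w|^q),$$
*where $c',C'>0$ depend only on $c,C,p$. The same holds with $p$ and $q$ exchanged.*

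*Proof.* Let $\xi=\Re w$, and integrate along the line $\Im z=-\epsilon\operatorname{sgn}(\xi)|\xi|^{q-1}$. With $x=\Re z$, the integrand is bounded by
$$M\exp\big(-c|x|^p+2\pi|x||\Im w|+(C\epsilon^p-2\pi\epsilon)|\xi|^q\big).$$
Take $\epsilon$ small and apply Young's inequality. ∎

Dilating the function of Theorem A, we fix an even entire function $\phi$, real on $\mathbb R$, with $\phi(0)=1$ and
$$|\phi(z)|\le C\exp(-4^{p+q}|\Re z|^p+C|\Im z|^p),\qquad|\hat\phi(w)|\le C\exp(-c|\Re w|^q+|\Im w|^q).\tag{3}$$

We shall work with *families* of functions in which each member carries a *scale* $S\ge2$. We always put $T=S^p$. Constants in statements about a family are the same for all its members. A quantity is *exponentially small* if its modulus is at most $Ce^{-\eta T}$.

A family of entire functions $u$ on $\mathbb C$, or $G$ on $\mathbb C^2$, is *tame* if, respectively,
$$|u(z)|\le\exp(CT-c|\Re z|^p+C|\Im z|^p),$$
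$$|G(z,w)|\le\exp\big(CT-c\varrho(\Re z,\Re w)+C\varrho(\Im z,\Im w)\big).$$
A tame family $u$ is *$\delta$-localized* if, on the real line,

- $|u|\le T^C$;
- $u(x)$ is exponentially small for $|x|\ge\delta S$;
- $\hat u(\xi)$ is exponentially small for $|\xi|\ge\delta S^\beta$.

It is convenient to use the bilinear form
$$W(u,v)(x,\omega)=\int u(t+x)v(t)\mathbf e(-\omega t)\,dt=\int\hat u(\xi)\hat v(\omega-\xi)\mathbf e(x\xi)\,d\xi .\tag{4}$$
For real $g$ we have $|W(f,g)|=|V_gf|$. Translations act by
$$W(u(\cdot-y),v(\cdot-y'))(x,\omega)=\mathbf e(-y'\omega)\,W(u,v)(x+y'-y,\omega).\tag{5}$$

For $\alpha>0$ let $X_\alpha$ be the Hilbert space with norm
$$\|u\|_\alpha^2=\int e^{\alpha|t|^p}|u(t)|^2dt+\int e^{\alpha|\xi|^q}|\hat u(\xi)|^2d\xi .$$
The inequality $|u(t)|^2\le2\|u'\|_{L^2}\|u\|_{L^2(\{|s|\ge|t|\})}$, applied to $u$ and to $\hat u$, shows that $X_\alpha\subset\mathcal W_m$.

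**Lemma 2.** *Let $u,v$ and $G$ be tame, with a common scale.*

1. *Translates of $u$ by $O(S)$ and modulations of $u$ by $O(S^\beta)$ are tame. So are $u(z)\hat v(w)$, $G(z,w)\hat v(w)$ and $W(u,v)$.*
2. *If $|u|\le T^C$ on $\mathbb R$, then for each $\epsilon>0$ there is $\alpha>0$ with $\|u\|_\alpha\le Ce^{\epsilon T}$.*
3. *A $\delta$-localized family remains $\delta$-localized if its members are assigned arbitrary larger scales.*
4. *If $u,v$ are $\delta$-localized, then $|W(u,v)|\le T^C$ on $\mathbb R^2$, and $W(u,v)$ is exponentially small where $|x|\ge2\delta S$ or $|\omega|\ge2\delta S^\beta$.*

*Proof.* Part 1 follows from Young's inequality and Lemma 1. For $W(u,v)$, apply that lemma in the variable $t$, using
$$|u(t+z)v(t)|\le\exp(CT-c|\Re z|^p+C|\Im z|^p)\exp(-c|\Re t|^p+C|\Im t|^p).$$

Tameness and Lemma 1 also give
$$|u(x)|\le e^{-T-c|x|^p}\quad(|x|\ge CS),\qquad|\hat u(\xi)|\le e^{-T-c|\xi|^q}\quad(|\xi|\ge CS^\beta).\tag{6}$$
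Hence a pointwise bound of the form $T^C$ or $Ce^{-\eta T}$ for $u$ or $\hat u$ on a set gives a bound of the same form for the $L^1$ and $L^2$ norms on that set. In particular, $|u|\le T^C$ implies $|\hat u|\le T^C$.

Part 2 follows by splitting the integrals at the thresholds in (6). For part 3, let $S'$ be the new scale. Use (6) if $S'/S$ exceeds a large constant, and use the definition otherwise. Part 4 follows from the Cauchy–Schwarz inequality in the two integrals (4). ∎

### 2.2 Uniqueness and Interpolation for Entire Functions

**Theorem B** (Carlson, [15, §5.81]). *A function that is holomorphic and $O(e^{k|z|})$ on $\Re z\ge0$, with $k<\pi$, and vanishes at $0,1,2,\dots$ is identically zero.*

**Theorem C** (Ingham, [13]). *There is an absolute constant $C$ such that, for finitely many real numbers $x_k$ with mutual distances at least $\Delta$,*
$$\sum|c_k|^2\le C\Delta\int_{-1/\Delta}^{1/\Delta}\Big|\sum c_k\mathbf e(x_k\xi)\Big|^2d\xi .$$

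The next Bézout identity is of a kind familiar in deconvolution; see [2].

**Lemma 3.** *There are entire functions $A,B$, bounded by $C(1+|v|)^4e^{C|\Im v|}$, such that*
$$A(v)(\mathbf e(v)-1)+B(v)(\mathbf e(\sqrt2v)-1)=v .$$

*Proof.* For integers $k\neq0$ we have $\operatorname{dist}(\sqrt2k,\mathbb Z)\ge c/|k|$. Hence $c_k=k/(\mathbf e(\sqrt2k)-1)$ is $O(k^2)$. Put
$$B(v)=\sum_{k\ne0}c_k\frac{v^4}{k^4}\,\frac{\sin\pi(v-k)}{\pi(v-k)} .$$
Then $v-B(v)(\mathbf e(\sqrt2v)-1)$ vanishes on $\mathbb Z$. Let $A$ be its quotient by $\mathbf e(v)-1$. The bound on $A$ is clear at distance at least $1/4$ from $\mathbb Z$, and follows elsewhere from the maximum principle. ∎

Suppose now that $\beta>1$ is rational. Choose an even integer $d\ge2$ such that $\beta d$ is an even integer, and put
$$P(z,w)=w^d-z^{\beta d},\qquad\mathcal V=\{(x,w)\in\mathbb R\times\mathbb C:P(x,w)=0\}=\{(x,\zeta|x|^\beta):x\in\mathbb R,\ \zeta^d=1\}.$$
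The real zero set of $P$ is $\Gamma_1=\{|\omega|=|x|^\beta\}$. The following lemma separates the $d$ sheets of $\mathcal V$ with finitely many exponentials, whose coefficients decay on the nonreal sheets.

**Lemma 4.** *There are a finite set $J\subset\mathbb R\setminus\{0\}$ and entire functions $H_s$ on $\mathbb C^2$, $s\in J$, such that*
$$|H_s(z,w)|\le Ce^{C(|z|^\beta+|w|)}\quad\text{on }\mathbb C^2,\tag{7}$$
$$|H_s(x,w)|\le C(1+|w|)^Ce^{-|\Im w|}\quad\text{on }\mathcal V,\tag{8}$$
*and, whenever $\zeta^d=1$,*
$$\sum_{s\in J}H_s(z,w)\,\mathbf e(-s\zeta w)=\begin{cases}w^{d-1},&\zeta=1,\\0,&\zeta\ne1.\end{cases}\tag{9}$$

*Proof.* By a *kernel* we mean a finite sum $K(z,w;\omega)=\sum_sh_s(z,w)\mathbf e(-s\omega)$ with real frequencies $s$ and entire coefficients $h_s$ satisfying (7). Sums and products of kernels are kernels.

*Step 1: a kernel with decaying coefficients.* Fix $r>0$. Theorem A with $\rho=\beta$ gives, after dilation and normalization, an even $\varphi$ with
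$$0\le\varphi(x)\le Ce^{-4\pi r|x|^\beta},\qquad \int_0^\infty u^{\beta-1}\varphi(u)\,du=1.$$
The entire function $\Psi(z)=\int_0^1u^{\beta-1}\varphi(uz)\,du$ is $O(e^{C|z|^\beta})$. For real $x$ it satisfies $|x|^\beta\Psi(x)=1+O(e^{-4\pi r|x|^\beta})$.

Let $Q$ be a polynomial that equals $1$ at the $d$-th roots of unity with positive imaginary part and $0$ at the others. Then $\chi(z,w)=Q(w\Psi(z))$ satisfies (7), and
$$\chi(x,w)=\mathbf 1_{\{\Im w>0\}}+O(e^{-4\pi r|w|})\quad\text{on }\mathcal V.$$
Define
$$K_r(z,w;\omega)=\chi\,\mathbf e(r(w-\omega))+(1-\chi)\,\mathbf e(-r(w-\omega)).$$
This kernel equals $1$ at $\omega=w$. Its two coefficients, $\chi\,\mathbf e(rw)$ and $(1-\chi)\mathbf e(-rw)$, are $O(e^{-2\pi r|\Im w|})$ on $\mathcal V$.

*Step 2: separating two sheets.* For each $d$-th root of unity $\zeta\ne1$ we construct a kernel $L_\zeta$ that equals $w$ at $\omega=w$, vanishes at $\omega=\zeta w$, and has polynomially bounded coefficients on $\Gamma_1$.

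Put $v=(\zeta-1)w$. By Lemma 3, the kernel
$$L^0_\zeta=\frac{A(v)\big(\mathbf e(\zeta w-\omega)-1\big)+B(v)\big(\mathbf e(\sqrt2(\zeta w-\omega))-1\big)}{\zeta-1}$$
has the two required values. For $\zeta=-1$ it also has the required bound, and we take $L_{-1}=L^0_{-1}$. For nonreal $\zeta$ put
$$L_\zeta=w\big(1-K_r(z,\zeta w;\omega)\big)+K_r(z,\zeta w;w)\,L^0_\zeta .$$
This kernel has the same two values. If $(x,w)\in\Gamma_1$, then $(x,\zeta w)\in\mathcal V$ and $w$ is real. So both $K_r(x,\zeta w;w)$ and the coefficients of $K_r(x,\zeta w;\cdot)$ are $O(e^{-2\pi r|\Im\zeta||w|})$. The coefficients of $L_\zeta^0$ are $O(e^{C|w|})$, so a large $r$ gives the required bound.

*Step 3.* On $\mathcal V\setminus\Gamma_1$ we have $|x|^\beta=|w|\le C|\Im w|$. By (7) and Step 2, the coefficients of $L=\prod_{\zeta\ne1}L_\zeta$ are therefore $O((1+|w|)^Ce^{C_0|\Im w|})$ on all of $\mathcal V$, for some $C_0$. Choose $r'$ larger than the moduli of all frequencies of $L$, with $2\pi r'\ge C_0+1$. The frequencies of $K_{r'}L$ are nonzero, and its coefficients satisfy (7)–(9). ∎

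### 2.3 Uniqueness from the Full Spectrogram

The strategy of continuing the spectrogram to $\mathbb C^2$ comes from [10, 12].

**Lemma 5.** *Let $g\ne0$ satisfy (1), and let $0<a'<a$ and $0<b'<b$. For $f\in L^2(\mathbb R)$, the function $|V_gf|^2$ extends to an entire function of $(z,w)$ bounded by*
$$C\exp\left(\frac{(4\pi|\Im z|)^p}{p(a'q)^{p-1}}+\frac{(4\pi|\Im w|)^q}{q(b'p)^{q-1}}\right).$$
*Moreover, $\mathbb R^2$ does phase retrieval for $g$.*

*Proof.* The Fourier transform of $|V_gf|^2$ at $(\xi,t)$ is $V_ff(-t,\xi)\overline{V_gg(-t,\xi)}$; see [8]. Choose $a''\in(a',a)$ and $b''\in(b',b)$. Since $|u|^p+|u-t|^p\ge2|t/2|^p$, we have $|V_gg(t,\xi)|\le Ce^{-2b''|t/2|^p}$. The same argument for $\hat g$ gives the bound $Ce^{-2a''|\xi/2|^q}$. Taking the geometric mean,
$$|V_gg(t,\xi)|\le C\exp(-a''|\xi/2|^q-b''|t/2|^p).$$
The first claim follows from Fourier inversion and the identity $\max_{r\ge0}(vr-a'r^q)=v^p/(p(a'q)^{p-1})$, together with its analogue for $b'$.

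In particular, $|V_gg|^2$ is real analytic and not identically zero, so $V_gg\neq0$ on a dense set. Thus $|V_gf|=|V_gh|$ implies $V_ff=V_hh$. This means that $f(t)\overline{f(s)}=h(t)\overline{h(s)}$ almost everywhere, so $f=e^{i\alpha}h$. ∎

## 3 Main Result

We begin with uniqueness. An irrational rotation enters, as it does in [14]. Here it comes from continuing the curve around its branch point.

**Proposition 1.** *Let $H$ be entire on $\mathbb C^2$ with $|H(z,w)|\le C\exp(k_1|z|^p+k_2|w|^q)$, where $k_1,k_2>0$ and $k_1\tau_1^p+k_2\tau_2^q<\pi$. Let $0<\gamma\le1/q$ with $p\gamma$ irrational. If $H(\tau_1n^{1/p},\tau_2n^\gamma)=0$ for all $n\ge1$, then $H=0$.*

*Proof.* By Theorem B, $H(\tau_1(z+1)^{1/p},\tau_2(z+1)^\gamma)$ vanishes on $\Re z\ge0$. Hence the entire function $u\mapsto H(\tau_1e^{u/p},\tau_2e^{\gamma u})$ is zero. Replacing $u$ by $u+2\pi ipk$, with $k\in\mathbb Z$, fixes the first argument and multiplies the second by $\mathbf e(kp\gamma)$. So for every $z\ne0$ the entire function $H(z,\cdot)$ has infinitely many zeros on a circle, and vanishes identically. ∎

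In Propositions 2–4 we assume $\beta>1$. The windows will be built from the functions
$$\psi_S(t)=\phi(t)\frac{\sin(10\pi\delta S^\beta t)}{\pi t},\qquad\hat\psi_S=\hat\phi*\mathbf 1_{[-5\delta S^\beta,\,5\delta S^\beta]} .$$
For fixed $\delta$, this family is real and $6\delta$-localized. Moreover $|\hat\psi_S|\le C$ on $\mathbb R$, and $\hat\psi_S(\omega)-1$ is exponentially small for $|\omega|\le4\delta S^\beta$.

Thus $\psi_S$ acts like a point mass on $\delta$-localized functions. Two such pieces at distance comparable to $S$ interact where $|x|\asymp S$ and $|\omega|\ll S^\beta$, which is far from the curve. The next proposition turns these two observations into exact vanishing.

Let $\Sigma\subset\Gamma_1$. A *test system* on $\Sigma$ is a uniformly bounded collection of functions $E_Z$ on $\Sigma$, not all zero, together with weights $\varrho_Z\ge0$. For a finitely supported complex measure $\mu$ on $\Sigma$, write $\mu(G)=\int G\,d\mu$ and
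$$N_\sigma(\mu)=\sup_Ze^{-\sigma\varrho_Z}|\mu(E_Z)|<\infty .$$
A family $G$ of functions on $\Sigma$ is *negligible* if there are $C,\eta,\sigma>0$ such that
$$|\mu(G)|\le Ce^{-\eta T}N_\sigma(\mu)\quad\text{for all such }\mu.\tag{10}$$
This inequality persists when $\eta$ or $\sigma$ is decreased.

**Proposition 2.** *Suppose that $\Sigma$ has a test system with the following properties.*

**(A)** *For every $\delta>0$, every tame family $G$ that is bounded by $T^C$ on $\mathbb R^2$ and exponentially small on*
$$U_\delta=\{(x,\omega)\in\mathbb R^2:\big||\omega|-|x|^\beta\big|\le\delta S^\beta\}$$
*is negligible.*

**(B)** *There is a finite set $J\subset\mathbb R\setminus\{0\}$ with the following property. For every $\delta\in(0,1)$ there are $\kappa>0$ and a $\delta$-localized family $F_s=F_{s,Z,S}$, defined for $s\in J$ and $\varrho_Z\le\kappa^pT$, such that the family*
$$\hat\psi_S(\omega)\sum_{s\in J}F_s(x)\mathbf e(-sS\omega)-E_Z(x,\omega)\tag{11}$$
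*is negligible.*

*Then there are nonzero $f,g\in\mathcal W_m$ with $V_gf=0$ on $\Sigma$.*

*Proof.* *Step 1: positions.* Pick a real number $s_*\notin J\cup\{0\}$ and put $J_*=J\cup\{s_*\}$. Let
$$D=2\max_{J_*}|s|\big/\min_{J_*}|s|,\qquad S_n=D^n,\qquad T_n=S_n^p\qquad(n\ge1).$$
There is $c_0>0$ such that
$$|sS_n-s'S_k|\ge c_0\max(S_n,S_k)\quad\text{for }s,s'\in J_*,\ (s,n)\ne(s',k).\tag{12}$$
Fix $\delta\in(0,1)$ so small that
$$12\delta<c_0,\qquad (c_0-12\delta)^\beta>13\delta,\qquad (12\delta)^\beta\le\delta.$$
Take $\kappa$ and $F_s$ from (B).

*Step 2: two negligible families.* The first family consists of the functions
$$\mathbf e(-sS\omega)\big[W(F_s,\psi_S)(x,\omega)-F_s(x)\hat\psi_S(\omega)\big].\tag{13}$$
By Lemma 2 and (5), they are tame, bounded by $T^C$, and exponentially small for $|x|\ge12\delta S$. At the remaining points of $U_\delta$ we have $|\omega|\le2\delta S^\beta$. By (4), the bracket equals
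$$\int\hat F_s(\xi)\big(\hat\psi_S(\omega-\xi)-\hat\psi_S(\omega)\big)\mathbf e(x\xi)\,d\xi .$$
The difference in the integrand is exponentially small for $|\xi|\le\delta S^\beta$, and $\hat F_s$ has exponentially small $L^1$ norm on the complement. So (A) applies to (13).

The second family consists of the cross terms
$$W\big(u(\cdot-sS_n),\psi_{S_k}(\cdot-s'S_k)\big),\qquad s,s'\in J_*,\quad(s,n)\ne(s',k),\tag{14}$$
where $u$ is $\phi$ or one of the functions from (B) at scale $S_n$. We assign to (14) the scale $S=\max(S_n,S_k)$. By Lemma 2, both $u$ and $\psi_{S_k}$ are $6\delta$-localized at that scale. Hence (14) is tame and bounded by $T^C$. By (5) and (12), it is exponentially small outside the set
$$|x|\ge(c_0-12\delta)S,\qquad|\omega|\le12\delta S^\beta.$$
This set does not meet $U_\delta$, so (A) applies again.

We now fix $\eta$ and $\sigma$ for which (10) holds for the three families (11), (13) and (14).

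*Step 3: the window.* Put $\epsilon=\min(\eta/4,\ \sigma\kappa^pD^{-p}/2)$ and
$$g=\sum_{k\ge1}e^{-\epsilon T_k}\sum_{s\in J}\psi_{S_k}(\cdot-sS_k).$$
By Lemma 2, there is $\alpha>0$ such that the translates of $\phi$, $\psi_S$ and $F_s$ by elements of $SJ_*$ have norm at most $Ce^{\epsilon T/2}$ in $X_\alpha$. So the series converges in $X_\alpha$ to a real function. For each $\mu$, the formula $\ell_\mu(f)=\mu(W(f,g))$ defines a continuous linear functional on $X_\alpha$. We claim that
$$N_\sigma(\mu)\le C\|\ell_\mu\|\quad\text{for all }\mu.\tag{15}$$

Let $n_0$ be a large integer. Given $Z$, let $n\ge n_0$ be minimal with $\varrho_Z\le\kappa^pT_n$, and put
$$f_Z=e^{\epsilon T_n}\sum_{s\in J}F_{s,Z,S_n}(\cdot-sS_n).$$
If $n>n_0$, minimality gives $2\epsilon T_n\le\sigma\varrho_Z$. Hence in all cases $\|f_Z\|_\alpha\le C(n_0)e^{\sigma\varrho_Z}$.

Expand $W(f_Z,g)-E_Z$ on $\Sigma$ by bilinearity and (5). It is the sum of (11) at scale $S_n$, the terms (13) at scale $S_n$, and cross terms (14) with coefficients $e^{\epsilon(T_n-T_k)}\le e^{\epsilon T_n}$. Since $\sum_ke^{-\eta\max(T_n,T_k)}\le Ce^{-\eta T_n/2}$, we obtain
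$$|\mu(E_Z)|\le|\ell_\mu(f_Z)|+Ce^{-\eta T_n/4}N_\sigma(\mu),$$
with $C$ independent of $n_0$. Choose $n_0$ so that $Ce^{-\eta T_{n_0}/4}\le1/2$. Multiplying by $e^{-\sigma\varrho_Z}$ and taking the supremum over $Z$ gives
$$N_\sigma(\mu)\le C\|\ell_\mu\|+\tfrac12N_\sigma(\mu).$$
This proves (15). Since some $E_Z$ is nonzero, (15) also shows that $g\ne0$.

*Step 4: the signal.* Let $h_n=\phi(\cdot-s_*S_n)$. The expansion of $W(h_n,g)$ contains only cross terms (14). By (15),
$$|\ell_\mu(h_n)|\le Ce^{-\eta T_n/2}\|\ell_\mu\|\quad\text{for all }\mu .$$
If the linear space $\{\ell_\mu\}$ were dense in the dual of $X_\alpha$, this would force $\|h_n\|_\alpha\to0$. But $\|h_n\|_\alpha\ge\|\phi\|_{L^2}$. Since $X_\alpha$ is a Hilbert space, some nonzero $f\in X_\alpha$ is therefore annihilated by every $\ell_\mu$. Taking point masses for $\mu$ gives $V_gf=0$ on $\Sigma$. ∎

**Proposition 3.** *If $\beta>1$ is rational, then $\Sigma=\Gamma_1$ has a test system satisfying (A) and (B).*

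*Proof.* For $Z=(y,\nu,t,\xi)\in\mathbb R^4$ put
$$E_Z(x,\omega)=\phi(x-y)\hat\phi(\omega-\nu)\mathbf e(\xi x-t\omega),\qquad\varrho_Z=\varrho(y,\nu)+\varrho(t,\xi).$$

*Verification of (A).* Let $G$ be as in (A), and put $P_S=S^{-\beta d}P$. Then $|P_S|\le2(\varrho/T)^{d/q}$ on $\mathbb C^2$, and $|P_S|\ge\delta^d$ on $\mathbb R^2\setminus U_\delta$. For $0<\epsilon\le1$ define
$$\Theta=(1-\epsilon P_S^2)^{\lceil T\rceil}.$$
This polynomial equals $1$ on $\Gamma_1$. For every $c'>0$ it is bounded by $\exp(CT+c'\varrho(z,w))$, with $C$ independent of $\epsilon$. Hence $\Theta G$ is tame, uniformly in $\epsilon$. In particular, there is $C_0$, independent of $\epsilon$, such that $|\Theta G|\le e^{-T}$ at real points with $\varrho\ge C_0T$.

Fix $\epsilon$ so small that $\epsilon P_S^2\le1$ at real points with $\varrho\le C_0T$. At these points $0\le\Theta\le1$, and at those outside $U_\delta$ we have $\Theta\le\exp(-\epsilon\delta^{2d}T)$. Thus $\Theta G$ is exponentially small on all of $\mathbb R^2$. The same is then true of
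$$k(Z)=\langle\Theta G,E_Z\rangle_{L^2(\mathbb R^2)}.$$

On the other hand, $k(Z)$ is a value of the Fourier transform of $(\Theta G)(x,\omega)\phi(x-y)\hat\phi(\omega-\nu)$. This function obeys the tame bound with an extra factor $e^{-c\varrho(y,\nu)}$. Lemma 1, applied in each variable, gives $|k(Z)|\le\exp(CT-c\varrho_Z)$. A geometric mean of the two bounds, with small weight on the second, yields
$$|k(Z)|\le Ce^{-\eta T-2\sigma\varrho_Z}$$
for some $\eta,\sigma>0$.

The inversion formula for the STFT on $\mathbb R^2$ [7, Corollary 3.2.3] states that $\Theta G=\|\phi\|_{L^2}^{-4}\int k(Z)E_Z\,dZ$. It holds pointwise, since the integral converges absolutely and uniformly. Therefore
$$|\mu(G)|=|\mu(\Theta G)|\le Ce^{-\eta T}N_\sigma(\mu)\int_{\mathbb R^4}e^{-\sigma\varrho_Z}dZ,$$
which proves (A).

*Verification of (B).* Take $J$ and $H_s$ from Lemma 4. Let $0<\kappa\le\min(\delta/2,1/(4\pi))$ and $R=\kappa S$, and suppose $\varrho_Z\le R^p$. Then $|y|,|t|\le R$ and $|\nu|,|\xi|\le R^\beta$. Define $F_s(z)=\phi(z-y)\Phi_s(z)$, where
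$$\Phi_s(z)=\mathbf e(\xi z)\,\frac{d\,S^{1-d}}{2\pi i}\oint_{|w|=r}\frac{\hat\phi(w-\nu)\mathbf e(-tw)H_s(S^{1/\beta}z,Sw)}{P(z,w)}\,dw,\qquad r>|z|^\beta .$$
The integral does not depend on $r$, so $\Phi_s$ is entire. For $z\neq0$, the residue theorem gives
$$\Phi_s(z)=\mathbf e(\xi z)\sum_{w:\,P(z,w)=0}\frac{\hat\phi(w-\nu)\mathbf e(-tw)H_s(S^{1/\beta}z,Sw)}{(Sw)^{d-1}} .\tag{16}$$
By (9), and by continuity at the origin,
$$\sum_{s\in J}F_s(x)\mathbf e(-sS\omega)=E_Z(x,\omega)\quad\text{on }\Gamma_1 .$$
So on $\Gamma_1$ the function (11) equals $(\hat\psi_S(\omega)-1)E_Z$. This family is tame. It is exponentially small on $\mathbb R^2$: the first factor is so for $|\omega|\le4\delta S^\beta$, and the second is so elsewhere because $|\nu|\le\delta S^\beta$. By (A), it is negligible.

It remains to show that $F_s$ is $\delta$-localized when $\kappa$ is small. The constants below do not depend on $\kappa$.

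*Tameness.* Take $r=|z|^\beta+1/S$. On the circle $|w|=r$ we have $|P(z,w)|\ge r^{d-1}/S$, and also $Sr\ge1$. With (3) and (7), this gives
$$|\Phi_s(z)|\le C\exp\big(2^q|z|^p+CS|z|^\beta+2\pi R^\beta|\Im z|\big).\tag{17}$$
The constant $4^{p+q}$ in (3) absorbs the growth in $\Re z$ coming from the first term. Young's inequality handles the other two terms. Hence $F_s$ is tame.

*Localization in time.* On $\mathcal V$ we have $|\Im w|^q\le|x||\Im w|$, and $(x,w)\in\mathcal V$ implies $(S^{1/\beta}x,Sw)\in\mathcal V$. Use (3), (8) and (16) if $S|x|^\beta\ge1$, and use (17) otherwise. For real $x$ this gives
$$|\Phi_s(x)|\le T^C(1+|x|)^C\max_{w:\,P(x,w)=0}\exp\big((|x|+2\pi R-S)|\Im w|\big).$$
Since $6R+2\pi R\le S$, we get $|\Phi_s|\le T^C$ on $[-6R,6R]$. For $|x|\ge2R$, the maximum is at most $e^{|x|^p}$ and $|x-y|\ge|x|/2$. By (3),
$$|F_s(x)|\le T^Ce^{-|x|^p}\qquad(|x|\ge2R).\tag{18}$$
Thus $|F_s|\le T^C$ on $\mathbb R$, and $F_s$ is exponentially small for $|x|\ge\delta S$.

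*Localization in frequency.* By (17), $|\Phi_s|\le C\exp(CSR^\beta)$ on the circle $|z|=6R$. Apply the two-constants theorem in the upper and lower half-discs. For $|z|\le3R$, the harmonic measure of the semicircle at $z$ is $O(|\Im z|/R)$. Hence, for some $C_1\ge1$,
$$|\Phi_s(z)|\le T^C\exp(C_1SR^{\beta-1}|\Im z|)\qquad(|z|\le3R).$$

Let $\lambda$ be real with $|\lambda|\ge C_1SR^{\beta-1}=C_1\kappa^{\beta-1}S^\beta$. In the half of the disc $|z|\le3R$ where $\lambda\Im z\le0$, we get
$$|\Phi_s(z)\mathbf e(-\lambda z)|\le T^Ce^{-2R^\beta|\Im z|}.$$
In the integral defining $\hat F_s(\lambda)$, replace $[-2R,2R]$ by the other three sides of the rectangle of height $\theta R$ on that side of the axis. Here $\theta\in(0,1)$ is fixed so that $C\theta^p\le\theta$, with $C$ from (3).

The factor $\phi(z-y)$ is $O(e^{-R^p})$ on the vertical sides and $O(e^{\theta R^p})$ on the horizontal side. Together with (18), this gives
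$$|\hat F_s(\lambda)|\le T^Ce^{-\theta\kappa^pT}.$$
Since $\beta>1$, we can choose $\kappa$ with $C_1\kappa^{\beta-1}\le\delta$. Then $F_s$ is $\delta$-localized. ∎

For the discrete set, no arithmetic assumption is needed.

**Proposition 4.** *Let $\beta>1$, $\tau>0$ and $x_n=\tau n^{1/p}$. Then $\Sigma=\{(\pm x_n,\pm x_n^\beta):n\ge1\}$ has a test system satisfying (A) and (B).*

*Proof.* For $Z\in\Sigma$ let $E_Z$ be the indicator function of $\{Z\}$, and let $\varrho_Z=\varrho(Z)$. Suppose that a family $G$ is exponentially small on $\Sigma$ and bounded there by $e^{CT-c\varrho}$. A geometric mean gives $|G|\le Ce^{-\eta T-2\sigma\varrho}$ on $\Sigma$. Since $\sum_{Z}e^{-\sigma\varrho_Z}<\infty$, the family is negligible. This criterion proves (A).

For (B), let $0<\kappa\le\delta/2$ and $R=\kappa S$, and let $Z=(y,\nu)$ satisfy $\varrho_Z\le R^p$. Then $R\ge|y|\ge\tau$. The points $\pm x_n$ in $[-2R,2R]$ have mutual distances at least $\Delta=cR^{-\beta}$, where $c$ depends only on $\tau$ and $p$.

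By Theorem C and duality, there is a function $k$, supported in $[-1/\Delta,1/\Delta]$ and with $\|k\|_{L^1}\le C$, such that $I(z)=\int k(\xi)\mathbf e(z\xi)\,d\xi$ equals $1$ at $y$ and vanishes at the other points $\pm x_n\in[-2R,2R]$.

The family $F(z)=\phi(z-y)I(z)$ is tame, bounded on $\mathbb R$, and exponentially small for $|x|\ge2R$. Also $|\hat F|\le|\hat\phi|*|k|$. So $F$ is $\delta$-localized once $\kappa$ is small enough that $1/\Delta\le\delta S^\beta/2$.

With $v=-2S\nu$, put
$$\Pi(\omega)=\frac{\mathbf e(S(\nu-\omega))}{v}\Big[A(v)\big(\mathbf e(-S(\nu+\omega))-1\big)+B(v)\big(\mathbf e(-\sqrt2S(\nu+\omega))-1\big)\Big].$$
By Lemma 3, $\Pi(\nu)=1$ and $\Pi(-\nu)=0$. Moreover $\Pi(\omega)=\sum_{s\in J}c_s\mathbf e(-sS\omega)$, where $J=\{1,2,1+\sqrt2\}$ and $|c_s|\le T^C$.

Take $F_s=c_sF$. Then (11) equals $\hat\psi_S(\nu)-1$ at $Z$, vanishes at the other points of $\Sigma$ with $|x|\le2R$, and is exponentially small at the remaining ones. It is bounded by $e^{CT-c\varrho}$, since $\varrho=2|x|^p$ on $\Sigma$. By the criterion above, it is negligible. ∎

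We can now prove the results stated in the introduction.

*Proof of Theorem 1(a).* Suppose that $|V_gf|=|V_gh|$ at the points $(\tau_1n^{1/p},\tau_2n^{1/q})$, $n\ge1$. Choose $a'<a$ and $b'<b$ for which (2) still holds. By Lemma 5, the entire extension of $|V_gf|^2-|V_gh|^2$ satisfies the growth hypothesis of Proposition 1. Since $p/q=1/(m-1)$ is irrational, that proposition applies with $\gamma=1/q$. The two spectrograms therefore agree everywhere, and Lemma 5 gives $f=e^{i\alpha}h$. ∎

*Proof of Theorem 1(b) and Theorem 2.* The Fourier transform maps $\mathcal W_m$ onto $\mathcal W_{m/(m-1)}$, and $|V_gf(x,\omega)|=|V_{\hat g}\hat f(\omega,-x)|$. So we may assume $m\le2$. A common dilation of $f$ and $g$ preserves $\mathcal W_m$ and acts on the plane by $(x,\omega)\mapsto(\lambda x,\omega/\lambda)$. So we may also assume $\vartheta=1$.

If $m<2$, then $\beta=1/(m-1)>1$. Propositions 2 and 4 prove Theorem 2. For rational $m$, Propositions 2 and 3 give nonzero $f,g\in\mathcal W_m$ with $V_gf=0$ on $\Gamma_1$. Then $f$ and the zero signal have the same measurements on $\Gamma_1$.

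If $m=2$, then $\Gamma_1$ consists of the two diagonals, and the failure is the known one for lines at a rational angle [3, 14]. Indeed, take $g(t)=e^{-\pi t^2}$, and let $f,h$ have Bargmann transforms $1+z^2$ and $1-z^2$ [7, §3.4]. These are not proportional. Their moduli agree on the diagonals, where $z^2$ is purely imaginary, so $|V_gf|=|V_gh|$ on $\Gamma_1$.

The final assertion of Theorem 1 follows because $\tau_1,\tau_2$ can tend to zero with $\tau_2^q/\tau_1^p$ fixed. ∎

**Remark 2.** For every $m>1$, the proof of part (a) also shows that $\{(\tau_1n^{1/p},\tau_2n^\gamma):n\ge1\}$ does phase retrieval under (1) and (2), provided $0<\gamma<1/q$ and $p\gamma$ is irrational. So in the rational case, which includes the Gaussian class of [10], an arbitrarily small change of one exponent restores uniqueness. The window in part (b) depends on $\vartheta$, and we do not know whether one window can fail on all the curves $\Gamma_\vartheta$ at once.
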